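# On the Best Linear Chebyshev Approximation of Gaussian Random Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f,\phi_1,\dots,\phi_p$ be continuous real functions on a compact set $X$, with the $\phi_j$ linearly independent. Put $\phi=(\phi_1,\dots,\phi_p)$ and $r(x,\alpha)=f(x)-\alpha\cdot\phi(x)$. The problems

(i) minimise $\max_X|r(x,\alpha)|$ (the T-problem), and

(ii) minimise $\max_X r(x,\alpha)$ subject to $r(x,\alpha)\ge0$ on $X$ (the one-sided problem)

are the cases $\theta=1$ and $\theta=0$ of

$$\text{minimise } h\quad\text{subject to}\quad-\theta h\le r(x,\alpha)\le h,\qquad x\in X.\tag{1.1}$$

Their theory depends on the determinant

$$D(x_1,\dots,x_p)=\det[\phi_j(x_i)].\tag{1.2}$$

By Haar's theorem, the T-problem has a unique solution for every $f$ exactly when $D$ does not vanish at distinct points. The solution is then strongly unique and has at least $p+1$ extremal points [2]. For $p\ge2$ this condition cannot hold on a region of dimension two or more (Mairhuber [3]).

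Watson [1] treated the discrete one-sided problem by linear programming, with a rank condition in place of Haar's, and gave a convergent algorithm of Remes type for the continuous problem. He pointed out two obstacles to carrying the discrete theory over to the limit. The algorithm need not stop, and the $p+1$ points of its optimal bases may coalesce, as in the singular problems of Osborne and Watson [4].

We ask when these obstacles can be ignored for almost every $f$. The $\phi_j$ are fixed, and $f$ is a smooth function plus a stationary Gaussian field of order $s>0$. These fields are defined in Section 2, and include the Matérn fields of smoothness $s$.

In Section 3 we show that for $s<1$ and Lipschitz $\phi_j$ the continuous problem is almost surely a discrete one. The algorithm of [1] then solves it exactly in finitely many steps, whenever it is feasible.

In Section 4 we obtain the almost sure counterpart of Haar's theorem, for every $s$. Let $X$ be a convex polytope or a torus, and let the $\phi_j$ be $C^\infty$. Then (1.1) almost surely has a strongly unique solution, when feasible, **if and only if**

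* for $s\le1$: $D\ne0$ almost everywhere in $X^p$;
* for $1<s\le2$: $D\ne0$ almost everywhere on each product of faces of $X$;
* for $s>2$: the preceding condition holds, and $D$ has no simple zero on any such product.

Only tuples of distinct points are counted here. When the condition holds there are almost surely exactly $p+1$ extremal points, and no coalescence occurs. In two or more variables it follows that algebraic polynomials of positive degree on a cube have this property precisely for $s\le1$. Trigonometric polynomials on a torus, with $p\ge2$, have it precisely for $s\le2$. For $s>2$ no smooth system with $p\ge2$ has it.

The closest earlier results known to us are topological. Garkavi [5] characterised the spaces for which the T-problem has a unique solution outside a set of first category. Nürnberger and Singer [6] showed that strong uniqueness is dense among the cases of uniqueness; see also [7, 8]. Such results do not determine probabilities, and roughness of $f$ is not enough by itself. For example, take $X=[-1,1]$, $p=1$, $\phi_1(x)=x$ and $f(x)=2-|x|^{1/2}$. Every $\alpha$ with $|\alpha|\le\frac12$ is optimal, and this remains so throughout a neighbourhood of $f$ in the Hölder space $C^{1/2}$.

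For Brownian motion, the contact sets of Section 3 were analysed by Abramson and Evans [9], using the theory of Lévy processes. Our argument there is a Gaussian form of the isolation arguments of discrete optimisation [10]. The idea that maximisers of a rough field are pinned under small tilts comes from the study of Burgers' equation (Sinai [11]; for the picture in several variables see [12]). The parametrisations in Lemma 5 use a device of Minty [13].

We write $V$ for the span of the $\phi_j$. Smooth means $C^\infty$, and $C$ denotes a positive constant which may change from line to line. Two laws are equivalent if they have the same null sets. Balls in a torus are taken small enough to be identified with Euclidean balls. Rademacher's theorem and the area and coarea formulae for Lipschitz maps may be found in [14].

## 2. The Random Function

Let $G$ be $\mathbb R^d$ or $\mathbb R^d/\mathbb Z^d$. A *field of order* $s>0$ is a continuous, centred, stationary Gaussian field $W$ on $G$ such that

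(i) its spectral density (on the torus, its spectral weight) lies between two positive multiples of $(1+|\xi|)^{-2s-d}$, and

(ii) its covariance function is smooth away from the origin.

The Matérn fields, with density $(1+|\xi|^2)^{-s-d/2}$, are examples. For $d=1$ and $s=\frac12$ this is the Ornstein–Uhlenbeck process. Suitably scaled, it has a law on $[a,b]$, $a>0$, equivalent to that of Brownian motion, so our results include Wiener measure.

The Cameron–Martin space $H$ of $W$ is the Sobolev space $H^{s+d/2}(G)$, with an equivalent norm $\|\cdot\|$. Thus, for fixed smooth $\psi$ of compact support and small $\delta$,

$$\|\psi((\cdot-y)/\delta)\|\le C\delta^{-s}.\tag{2.1}$$

We use the following standard facts (see Bogachev [15]).

1. If $\psi\in H$, the laws of $W+\psi$ and $W$ are equivalent, and their distance in total variation tends to zero with $\|\psi\|$. Hölder's inequality, applied to the Cameron–Martin density, gives

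$$\Pr(W+\psi\in E)\le e^{\|\psi\|^2/(2\eta)}\Pr(W\in E)^{1-\eta},\qquad0<\eta<1.\tag{2.2}$$

2. An orthogonal decomposition of $H$ splits $W$ into independent Gaussian parts with those Cameron–Martin spaces. In particular, for linearly independent $\psi_1,\dots,\psi_n\in H$ we have $W=\sum\xi_k\psi_k+W'$, where $(\xi_k)$ is independent of $W'$ and its covariance is the inverse Gram matrix. By Hadamard's inequality its density is at most $\prod\|\psi_k\|$.

3. If $k$ is an integer with $0\le k<s$, the paths are $C^k$. On any compact set they lie, with positive probability, in any given $C^k$-neighbourhood of any smooth function.

We take $f=f_0+W$ with $f_0$ smooth. By the first fact, we may and do assume in the proofs that $f=W$.

The first lemma allows separate pieces of $W$ to be moved independently.

**Lemma 1.** *Let $U_1,\dots,U_q$ be closed balls of radius $\rho$ whose concentric doubles are disjoint. If $|t_i|\le\rho$ and the $\psi_i$ are smooth, then the joint law of the functions $(W(\cdot-t_i)+\psi_i)|_{U_i}$ is equivalent to that of the functions $W|_{U_i}$.*

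*Proof.* By the Feldman–Hájek theorem [15], two centred Gaussian laws are equivalent if they have the same Cameron–Martin space, as a set, and the difference of their covariance kernels lies in the Hilbert tensor square of that space.

Compare the joint law of the restrictions of $W$ to the doubled balls with the product of its marginals. The Cameron–Martin spaces agree, because multiplication by a smooth cut-off function is bounded on $H$. By (ii), the difference of the kernels is the restriction of a smooth function of compact support on $G\times G$, and such a function lies in $H\otimes H$. The two laws are therefore equivalent.

Under the product law, stationarity shows that the translations do not alter the law of the restrictions to the $U_i$. The $\psi_i$ are dealt with by the first fact above. ∎

**Lemma 2.** *Let $s\le1$ and $G=\mathbb R^d$. Let $B$ be a closed ball, possibly a point, in an affine subspace $A$, and let $e$ be a vector not parallel to $A$. Let $v$ be smooth, and put*

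$$m(\tau)=\max_{y\in B}\{W(y+\tau e)+v(y)\}.$$

*Then almost surely $c(W):=\limsup_{\tau\downarrow0}(m(\tau)-m(0))/\tau=+\infty$.*

*Proof.* The function $y+\tau e\mapsto v(y)$ has a smooth extension, so we may take $v=0$. The process $m$ is then stationary. A function can have right derivative $-\infty$ only on a null set (Saks [16, Chap. IX]). Hence Fubini's theorem gives $\Pr(c=-\infty)=0$. It remains to exclude finite values.

The convex function $z\mapsto\max_B\{W(y)+z\cdot y\}$ is differentiable almost everywhere, and where it is differentiable the maximiser is unique. By Fubini's theorem and equivalence of laws, $W$ almost surely has a unique maximiser $y^*$ on $B$. The maximisers at level $\tau$ then tend to $y^*$ as $\tau\to0$. Consequently, if $\psi$ is smooth and vanishes on $B$,

$$c(W+\psi)=c(W)+\partial_e\psi(y^*).\tag{2.3}$$

Write $W=W_0+W_1$, with independent parts, where $W_0$ has Cameron–Martin space $H_0=\{\psi\in H:\psi=0\text{ on }B\}$. Condition on $W_1$, which determines $y^*$.

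Let $\ell$ be affine, with $\ell=0$ on $A$ and $\partial_e\ell=1$, and let $\chi$ be a smooth cut-off equal to 1 near the origin. By (2.1), the functions $\ell(x)\chi((x-y^*)/\delta)$ have norm at most $C\delta^{1-s}\le C$. They tend to zero pointwise as $\delta\to0$, and so weakly in $H_0$. Suitable convex combinations $\psi_n$ therefore satisfy $\|\psi_n\|\to0$ and $\partial_e\psi_n(y^*)=1$.

By (2.3) and convergence in total variation, $c$ and $c+1$ have the same conditional law. This law can give no mass to $\mathbb R$. ∎

**Lemma 3.** *Let $s\le2$, let $B$ be a closed ball in an affine subspace, and let $v$ be continuous. Almost surely the following holds for almost every $z$ parallel to that subspace. The function $W(y)+v(y)+z\cdot y$ has a unique maximiser $y^*$ on $B$, and every maximiser corresponding to $z+\zeta$ is $y^*+o(|\zeta|)$ as $\zeta\to0$.*

*Proof.* The maximum $M(z)$ is convex in $z$, and the maximisers are subgradients. By Alexandrov's theorem [17, Theorem 14.25], for almost every $z$ there are a point $y^*$ and a symmetric positive semidefinite matrix $Q$ with

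$$\begin{aligned}M(z+\zeta)&=M(z)+y^*\cdot\zeta+\tfrac12\zeta\cdot Q\zeta+o(|\zeta|^2),\\ \partial M(z+\zeta)&\subset y^*+Q\zeta+o(|\zeta|).\end{aligned}\tag{2.4}$$

By Fubini's theorem it suffices to show that, for fixed $z$, (2.4) holds with $Q\ne0$ only with probability zero.

Suppose that it does hold with $Q\neq0$. Put $u(y)=W(y)+v(y)+z\cdot y$, let $a>0$ be the largest eigenvalue of $Q$, and let $\kappa=1/(2a)$. Taking $\zeta=(y-y^*)/a$ in (2.4) gives

$$u(y^*)-u(y)\ge(\kappa-o(1))|y-y^*|^2\qquad(y\to y^*).$$

Taking $\zeta=\delta e/a$, with $e$ a unit eigenvector for $a$, gives for every small $\delta$ a point $y=y^*+\delta e+o(\delta)$ of $B$ with

$$u(y^*)-u(y)=(\kappa+o(1))\delta^2.$$

Put $\delta_k=4^{-k}$, and let $m_k(y_0)$ be the maximum of $u$ on the shell $\{y\in B:\delta_k\le|y-y_0|\le2\delta_k\}$. Fix $\eta>0$. The two estimates show that there are rational numbers $\kappa',\gamma>0$ and an integer $k_0$ such that

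$$|u(y^*)-m_k(y_0)-\kappa'\delta_k^2|\le\eta\delta_k^2\qquad\text{if }k\ge k_0,\ |y_0-y^*|\le\gamma\delta_k.$$

As there are only countably many choices, we may fix $\kappa',\gamma,k_0$. For $n>k_0$ take a fixed $\gamma\delta_n$-net of $B$, with $O(4^{nd})$ points. Some point $y_0$ of the net must satisfy

$$|m_n(y_0)-m_k(y_0)-\kappa'(\delta_k^2-\delta_n^2)|\le2\eta\delta_k^2,\qquad k_0\le k<n.\tag{2.5}$$

Let $\psi$ be smooth, equal to 1 for $1\le|x|\le2$, and supported in $\frac34<|x|<3$. Put $\psi_k=\psi((\cdot-y_0)/\delta_k)$. Adding $\xi_k\psi_k$ to $W$ raises $m_k(y_0)$ by $\xi_k$ and leaves the other shell maxima unchanged. By the second fact above and (2.1), the probability of (2.5) for a given $y_0$ is at most

$$\prod_{k_0\le k<n}4\eta\delta_k^2\cdot C\delta_k^{-s}\le(4C\eta)^{n-k_0},$$

where $C$ depends only on the field. Choose $\eta$ at the outset so that $4C\eta<4^{-d}$. The sum over the net then tends to zero as $n\to\infty$. ∎

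## 3. Reduction to a Discrete Problem

In this section $X$ is any compact subset of $G$. For $L>0$ define

$$T_L(f)=\{x\in X:\ f(y)\le f(x)+L|y-x|\text{ for all }y\in X\}.\tag{3.1}$$

If $v$ has Lipschitz constant at most $L$, then every maximiser of $f-v$ lies in $T_L(f)$, and every minimiser lies in $T_L(-f)$.

**Theorem 1.** *If $s<1$, then almost surely $T_L(f)$ and $T_L(-f)$ are finite for every $L$.*

*Proof.* It suffices to treat $T_L(W)$ for a fixed $L$. Splitting $X$ into finitely many compact pieces, we may suppose that its diameter is small.

Let $\delta=2^{-k}$, and consider the $O(\delta^{-d})$ closed cubes $Q$ of a grid of side $\delta$ which meet $X$. Let $y_Q$ be the centre of $Q$, and $Q^*$ the open concentric cube of side $3\delta$. Discard $Q$ if $X\subset Q^*$. Otherwise put

$$\Gamma_Q(u)=\max_{X\cap Q}u-\max_{X\setminus Q^*}u,\qquad b_Q=\Pr(\Gamma_Q(W)>0).$$

If $\Gamma_Q(W)>0$, every maximiser of $W$ on $X$ lies in $Q^*$. Hence

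$$\sum_Qb_Q\le3^d.\tag{3.2}$$

The product of $|y|$ and a smooth cut-off has Fourier transform $O(|\xi|^{-d-1})$, and so belongs to $H$, because $s<1$. Thus there are $\psi_Q\in H$, with uniformly bounded norms, such that $\psi_Q(y)=L|y-y_Q|$ on $X$.

Let $E_k$ be the event that there are $x,x'\in T_L(W)$ with $2\delta\le|x-x'|_\infty<4\delta$. If $x\in Q$, then $x'\notin Q^*$. By (3.1), $W-\psi_Q\le W(x)+C\delta$ on $X$, while $W-\psi_Q\ge W(x)-C\delta$ at both $x$ and $x'$. So $|\Gamma_Q(W-\psi_Q)|\le C\delta$, and (2.2) gives

$$\Pr(E_k)\le C_\eta\sum_Q\Pr\big(|\Gamma_Q(W)|\le C\delta\big)^{1-\eta}.\tag{3.3}$$

Now take a smooth $\psi$ equal to 1 on $Q$ and to 0 outside $Q^*$, with $\|\psi\|\le C\delta^{-s}$. Splitting off the component of $W$ along $\psi$, we have

$$\Gamma_Q(W)=(\xi-a)/\|\psi\|,$$

where $\xi$ is standard normal and $a$ is independent of $\xi$. For every real $a$ and $0<\tau\le1$, the form of the normal tail gives

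$$\Pr(|\xi-a|\le\tau)\le C_\eta\,\tau\,\Pr(\xi>a)^{1-\eta}.$$

Taking $\tau=C\delta^{1-s}$ and averaging over $a$ by Jensen's inequality, we obtain for small $\delta$

$$\Pr\big(|\Gamma_Q(W)|\le C\delta\big)\le C_\eta\,\delta^{1-s}b_Q^{1-\eta}.$$

With (3.2), (3.3) and Hölder's inequality, this yields

$$\Pr(E_k)\le C_\eta\,\delta^{(1-s)(1-\eta)}\sum_Qb_Q^{(1-\eta)^2}\le C_\eta\,\delta^{(1-s)(1-\eta)-2\eta d}.$$

For small $\eta$ the exponent is positive. By the Borel–Cantelli lemma, almost surely only finitely many $E_k$ occur. The distances between distinct points of $T_L(W)$ are then bounded away from zero, and the set is finite. ∎

The algorithm of [1] starts from a finite set $X^0\subset X$ on which the $\phi_j$ are linearly independent. At step $k$ it finds a solution $(\alpha^k,h^k)$ of (1.1) with $X$ replaced by $X^k$. It forms $X^{k+1}$ by adjoining a maximiser and a minimiser of $r(\cdot,\alpha^k)$ on $X$.

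**Corollary.** *Let $s<1$. For almost every $f$ the following holds simultaneously for all $p$, all linearly independent Lipschitz functions $\phi_1,\dots,\phi_p$, and all choices made in the algorithm. If (1.1) is feasible, it has the same solutions as the problem on some finite subset of $X$, and the algorithm reaches a solution in finitely many steps.*

*Proof.* Let $h^*$ be the optimal value of (1.1). A solution on any subset containing $X^0$ has $|r|\le h^*$ on $X^0$. Its coefficients are therefore bounded, and $\alpha\cdot\phi$ has Lipschitz constant at most some fixed $L$. The extreme values of its residual are attained only in the finite set $T=T_L(f)\cup T_L(-f)$.

It follows that a solution on $X^0\cup T$ is feasible on $X$, which proves the first assertion. Also, the algorithm adjoins only points of $T$. At some step both adjoined points already belong to $X^k$, and then $(\alpha^k,h^k)$ is feasible on $X$, and so optimal. ∎

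## 4. Strong Uniqueness and the Continuous Problem

From now on $X$ is either a $d$-dimensional compact convex polytope in $\mathbb R^d$, for example an interval, or the whole torus. The $\phi_j$ are smooth. We need some definitions.

1. A point $x$ is *extremal* for a feasible pair $(\alpha,h)$ if $r(x,\alpha)=hg$, where either $g=1$ or $g=-\theta$. We give it the sign $\sigma=1$ or $\sigma=-1$ respectively.

2. A *reference* for a feasible pair consists of distinct extremal points $x_1,\dots,x_q$ and numbers $\lambda_i$, with $\sigma_i\lambda_i>0$, such that

$$\sum\lambda_i\phi(x_i)=0,\qquad\sum\lambda_ig_i=1.\tag{4.1}$$

3. A tuple of distinct points is a *circuit* if the vectors $\phi(x_i)$ are linearly dependent but no proper subfamily is. The problem is *regular* if some feasible pair has exactly $p+1$ extremal points, and these form a circuit and carry a reference.

4. A solution $(\alpha,h)$ is *strongly unique* if there is $\gamma>0$ with $h'-h\ge\gamma|\alpha'-\alpha|$ for every feasible $(\alpha',h')$.

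5. *Faces* are relatively open, and the interior of $X$ is a face. The torus has just this one face. Each face carries the Lebesgue measure of its dimension, a vertex having measure 1. A zero of $D$ on a product of faces is *simple* if the gradient of $D$ along that product does not vanish there.

If $(\alpha,h)$ has a reference and $(\alpha',h')$ is feasible, then (4.1) gives

$$h'-h=\sum\lambda_i\big(h'g_i-r(x_i,\alpha')\big),\tag{4.2}$$

in which every term is non-negative. Thus a pair with a reference is a solution.

In a regular problem the $p+1$ vectors $(\phi(x_i),g_i)$ are independent. The terms of (4.2) then determine $(\alpha'-\alpha,h'-h)$ linearly, so the solution is strongly unique. Its reference is also unique. In particular, a problem having a reference with at most $p$ points is not regular.

**Theorem 2.** *Let $X$ and $\phi$ be as above, let $\theta\in\{0,1\}$, and let $f$ be a smooth function plus a field of order $s$. The following are equivalent.*

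(A) *Almost surely, (1.1) is infeasible or has a strongly unique solution.*

(B) *Almost surely, (1.1) is infeasible or regular.*

(C) *Restricted to tuples of distinct points, $D$ satisfies the appropriate one of these conditions:*

(i) *if $s\le1$, it is non-zero almost everywhere in $X^p$;*

(ii) *if $1<s\le2$, it is non-zero almost everywhere on every product of $p$ faces;*

(iii) *if $s>2$, it is non-zero almost everywhere, and has no simple zero, on every product of $p$ faces.*

*Remark.* Condition (i) says that no non-zero element of $V$ vanishes on a set of positive measure. Indeed, such a set plainly violates (i). If there is none, then given $k<p$ points with independent vectors $\phi(x_i)$, some non-zero $v\in V$ vanishes at all of them. Almost every further point has $v\neq0$, and so preserves independence.

The theorem is proved in the next five lemmas. The first gives the equivalence of (A) and (B).

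**Lemma 4.** *Almost surely, if (1.1) is feasible, the following hold. No feasible pair has more than $p+1$ extremal points. A solution exists, and has a reference whose points form a circuit. If the solution is strongly unique, the problem is regular.*

*Proof.* Fix $p+2$ balls $U_i$ as in Lemma 1, meeting $X$, and fix signs $\sigma_i$. The functions $m_i(\alpha)=\max_{U_i\cap X}\sigma_ir(\cdot,\alpha)$ are Lipschitz. Add a constant $c_i$ to $f$ on $U_i$. A feasible pair can then have an extremal point of sign $\sigma_i$ in each $U_i$ only if

$$c_i=hg_i-\sigma_im_i(\alpha)\quad\text{for all }i.\tag{4.3}$$

Such vectors $c$ lie in a Lipschitz image of $\mathbb R^{p+1}$, which is null in $\mathbb R^{p+2}$. Fubini's theorem and Lemma 1 show that the event has probability zero for $c=0$. Countably many choices of balls suffice, and the first assertion follows. In particular every feasible pair has $h>0$.

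Next, there is almost surely a strictly feasible pair whenever there is a feasible one. This is clear for $\theta=1$. For $\theta=0$ it can fail only if $\sup_\alpha\min_Xr(x,\alpha)=0$. Adding a constant to $f$ adds that constant to the supremum, so this too has probability zero.

A solution exists by compactness. Given a strictly feasible pair, the multiplier rule [18] says that $(0,1)\in\mathbb R^p\times\mathbb R$ is a non-negative combination of the vectors $\sigma(\phi(x),g)$ at the extremal points of the solution. In a combination with fewest terms these vectors are independent. It gives a reference whose points form a circuit.

Finally, let $(\alpha,h)$ be strongly unique. Suppose that $(\beta,\eta)\ne0$, that $\eta\le0$, and that $\sigma_i(\beta\cdot\phi(x_i)+\eta g_i)\ge0$ at every extremal point. Then $(\alpha+t\beta,h+t\eta)$ violates the constraints by $o(t)$ as $t\downarrow0$. Mixing it with a strictly feasible pair, with weight $o(t)$, contradicts strong uniqueness.

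Hence the vectors $\sigma_i(\phi(x_i),g_i)$ and $(0,-1)$ positively span $\mathbb R^{p+1}$. There are at most $p+2$ of them. So there are exactly $p+2$, any $p+1$ are independent, and they satisfy a relation with all coefficients positive. This is regularity. ∎

**Lemma 5.** *Let $\Sigma$ be a compact set of circuits in a product of faces $F_1\times\dots\times F_q$. The probability that (1.1) has a reference with $(x_1,\dots,x_q)\in\Sigma$ is zero in each of the following cases:*

(a) *$s\le2$ and $\Sigma$ is null;*

(b) *$s\le1$ and some $F_i$ lies in the boundary of $X$;*

(c) *$\Sigma$ is null, and whenever $v\in V$ vanishes at the points of a circuit in $\Sigma$, its gradient along $F_i$ vanishes at $x_i$ for every $i$.*

*Proof.* We translate and tilt $f$ near each point of the circuit, and show that the perturbations which produce such a reference form a null set.

Splitting $\Sigma$ into finitely many pieces, we may take balls $U_i$ as in Lemma 1, centred on $F_i$, whose intersections with the affine hulls of the $F_i$ lie in the $F_i$. We may suppose that $x_i$ is within $\rho/2$ of the centre of $U_i$ for all $x\in\Sigma$. In $U_i$ take the centre as origin, and identify the affine hull of $F_i$ with $\mathbb R^{d_i}$. Put $N=\sum d_i$.

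We may also fix the signs $\sigma_i$ and a bound $K$ for $|\alpha|$, $|h|$, $|\lambda_i|$ and $1/|\lambda_i|$. Let $E$ be the event that, for some $x\in\Sigma$ and some such $\alpha,h,\lambda$ satisfying (4.1),

$$\sigma_i(f-\alpha\cdot\phi-hg_i)\le0\ \text{ on }U_i\cap X,\quad\text{with equality at }x_i,\qquad i=1,\dots,q.\tag{4.4}$$

This is a closed condition on the restrictions of $f$ to the $U_i$. Replace $f$ on $U_i$ by

$$W(x-t_i)+b_i\cdot x+c_i,\qquad t_i,b_i\in\mathbb R^{d_i},\quad|t_i|\le\rho/8,\quad c_i\in\mathbb R.$$

Let $S\subset\mathbb R^{2N+q}$ be the set of $(t,b,c)$ for which $E$ then occurs. By Lemma 1 and Fubini's theorem, it suffices to show that $S$ is almost surely null.

We first parametrise the data of the approximation. Put

$$u_i=\alpha\cdot\phi(x_i)+hg_i,\qquad w_i=\nabla_{F_i}(\alpha\cdot\phi)(x_i),\qquad J=(x_i,w_i,u_i)_{i\le q}.$$

For fixed $(\alpha,h)$, regard $\sum\lambda_i(\alpha\cdot\phi(x_i)+hg_i)$ as a function of $\zeta=(x,\lambda)\in\mathbb R^{N+q}$. Its gradient is $\nu=((\lambda_iw_i)_i,(u_i)_i)$, and it takes the same value $h$ at every solution of (4.1). Taylor's theorem therefore gives $|\nu\cdot(\zeta'-\zeta)|\le C_0|\zeta'-\zeta|^2$ for any two admissible $\zeta,\zeta'$, with $C_0>0$ fixed.

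The same holds for the gradient $\nu'$ belonging to $(\zeta',\alpha',h')$. With $\omega=\nu+3C_0\zeta$ it follows that

$$(\omega-\omega')\cdot(\zeta-\zeta')\ge C_0|\zeta-\zeta'|^2.$$

Hence $\zeta$ and $\nu$ are Lipschitz functions of $\omega$. Since $|\lambda_i|\ge1/K$, so is $J$. Here $\omega$ ranges over a compact set $\Omega\subset\mathbb R^{N+q}$, and $x(\Omega)\subset\Sigma$.

Next we parametrise the points of contact with $W$. Let $B_i$ be the ball of radius $3\rho/4$ in $\mathbb R^{d_i}$, and let $y_i=x_i-t_i$. By (4.4) there is a fixed $L>0$ such that

$$\sigma_i\big(W(y)-W(y_i)\big)\le\sigma_i(w_i-b_i)\cdot(y-y_i)+L|y-y_i|^2,\qquad y\in B_i.$$

Put $R_i(y)=\sigma_iW(y)-2L|y|^2$ and $z_i=4Ly_i-\sigma_i(w_i-b_i)$. The inequality becomes

$$R_i(y)+z_i\cdot y\le R_i(y_i)+z_i\cdot y_i-L|y-y_i|^2,\qquad y\in B_i.\tag{4.5}$$

Let $Z_i$ be the closed set of all $z_i$ for which (4.5) holds with some $y_i=Y_i(z_i)\in B_i$. Adding two such inequalities gives

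$$2L|Y_i(z)-Y_i(z')|^2\le(z-z')\cdot(Y_i(z)-Y_i(z')),$$

so $Y_i$ is Lipschitz on $Z_i$. The function $M_i(z)=\max_{B_i}\{R_i(y)+z\cdot y\}$ is also Lipschitz. Writing $Y_i$ and $M_i$ for their values at $z_i$, we have

$$\begin{aligned}t_i&=x_i-Y_i,\\ b_i&=w_i+\sigma_i(z_i-4LY_i),\\ c_i&=u_i-b_i\cdot x_i-\sigma_i\big(M_i-z_i\cdot Y_i+2L|Y_i|^2\big).\end{aligned}\tag{4.6}$$

Extend $J(\omega)$ and the $Y_i$ to Lipschitz functions on the whole of their spaces. Then (4.6) defines a locally Lipschitz map $\Psi:\mathbb R^{2N+q}\to\mathbb R^{2N+q}$, and

$$S\subset\Psi(\Omega\times Z_1\times\dots\times Z_q).$$

In case (a) we may assume $N>0$, since otherwise $\Sigma$ is empty. As $x(\Omega)$ is null, the coarea formula shows that the derivative of $x(\omega)$ has rank less than $N$ almost everywhere on $\Omega$. By Lemma 3, applied at points of density of $Z_i$, the derivative of $Y_i$ almost surely vanishes almost everywhere on $Z_i$. Thus the derivative of $t=x-Y$ has rank less than $N$, and the Jacobian of $\Psi$ vanishes almost everywhere on $\Omega\times\prod Z_i$. By the area formula, $S$ is null.

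In case (b), let $F_i$ lie in the boundary, and let $e$ point from $F_i$ into the interior of $X$. For $y\in B_i$ and small $\tau\ge0$ we may apply (4.4) at $y+t_i+\tau e$. The calculation which led to (4.5) gives

$$\max_{y\in B_i}\{\sigma_iW(y+\tau e)-2L|y|^2+z_i\cdot y\}\le M_i(z_i)+O(\tau).$$

By Lemma 2 and Fubini's theorem, almost surely this confines $z_i$ to a null set, which is empty if $d_i=0$. So $S$ lies in the image of a null set under $\Psi$, and is null.

In case (c), the vectors $\phi(x_i)$ have rank $q-1$. Hence $\alpha\cdot\phi$ agrees on the circuit with a combination, with coefficients $\beta$, of some $q-1$ of the $\phi_j$. By hypothesis this combination also has the gradients $w_i$. Thus $J$ is one of finitely many smooth functions of $(x,\beta,h)\in\Sigma\times\mathbb R^q$. By (4.6), $S$ is covered by finitely many locally Lipschitz images of the null set $\Sigma\times\mathbb R^q\times\mathbb R^N\subset\mathbb R^{2N+q}$, and is again null. ∎

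**Corollary.** (C) *implies* (B).

*Proof.* By Lemma 4 we need only exclude references whose points form a circuit with $q\le p$. The circuits in a product of faces form a countable union of compact sets. By adjoining $p-q$ interior points, we see that this union is null under (ii) or (iii). Under (i) it is null when all the faces are the interior. Cases (a) and (b) of Lemma 5 therefore settle $s\le2$.

For $s>2$ we check the hypothesis of case (c). The elements of $V$ vanishing on the circuit form a space of dimension $m=p-q+1$. Choose a basis $v_1,\dots,v_m$ of it and points $a_1,\dots,a_m\in X$ with $v_j(a_k)=\delta_{jk}$.

Suppose that $\nabla_{F_i}v_k(x_i)\ne0$. Consider the $p$ distinct points $x_1,\dots,x_q$ and $a_j$, $j\ne k$. An element of $V$ which vanishes at all of them except perhaps $x_i$ vanishes on the whole circuit, and so is a multiple of $v_k$. Hence $D$, as a function of its $i$th point, is a non-zero multiple of $v_k$. This gives a simple zero, contrary to (iii). ∎

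For the converse it is convenient to drop global feasibility. A *local reference* consists of distinct points $x_i$, numbers $\lambda_i$ satisfying $\sigma_i\lambda_i>0$ and (4.1), and a pair $(\alpha,h)$ with $h>0$. We require that $r(x_i,\alpha)=hg_i$, and that $\sigma_ir(\cdot,\alpha)$ have a local maximum relative to $X$ at $x_i$.

**Lemma 6.** *If a local reference with at most $p$ points exists with positive probability, then* (B) *fails.*

*Proof.* Near the $x_i$ we have $-\theta h\le r\le h$. Choose a smooth $\chi$, with $0\le\chi\le1$ and $\chi(x_i)=1$, which vanishes at the points of $X$ where these inequalities fail. Choose a smooth $\psi$ such that $-\theta h\le r+\psi\le h$ on $X$. Both may be taken from fixed countable families.

The function $f+(1-\chi)\psi$ has the feasible residual $\chi r+(1-\chi)(r+\psi)$, and so has a reference with at most $p$ points. Some one pair $(\chi,\psi)$ serves with positive probability. The result follows by equivalence of laws. ∎

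Given distinct points $x_i^0\in F_i$ and signs $\sigma_i$, we shall use a smooth function $f^*$ with

$$f^*(x)=g_i-\sigma_i\big(|x-x_i^0|^2+\ell_i(x)\big)\qquad\text{near }x_i^0.\tag{4.7}$$

Here $\ell_i$ is affine and non-negative on $X$, and its zero set in $X$ is the closure of $F_i$. Thus $\ell_i=0$ if $F_i$ is the interior.

If $f$ is uniformly close to $f^*$, then $\sigma_if$ has a local maximum relative to $X$ near $x_i^0$. If $f$ is $C^1$-close to $f^*$, then $\sigma_if$ increases strictly along the segment from any nearby point of $X\setminus F_i$ to its orthogonal projection on $F_i$. In that case the nearby local maxima relative to $X$ are exactly those relative to $F_i$.

**Lemma 7.** *Suppose that, for some $q\le p$, the circuits in $F_1\times\dots\times F_q$ have positive measure. If $s>1$, or if every $F_i$ is the interior of $X$, then* (B) *fails.*

*Proof.* Choose a circuit $x^0$ every neighbourhood of which contains a set of circuits of positive measure. Scale its dependence relation so that (4.1) holds, which fixes the signs $\sigma_i$. Choose a vector $\tilde\phi$ of $q-1$ of the $\phi_j$ such that the matrix $A(x)$ with rows $(\tilde\phi(x_i),g_i)$ is non-singular at $x^0$. Let $\Sigma$ be a compact set of circuits of positive measure, so near $x^0$ that $A(x)$ is non-singular and (4.1) is solvable with the same signs throughout $\Sigma$.

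By (4.7) and the third fact of Section 2, with positive probability each $\sigma_iW$ has a local maximum relative to $X$ at a point $y_i\in F_i$ near $x_i^0$. For small $t_i$ parallel to $F_i$, the function $\sigma_iW(\cdot-t_i)$ then has one at $y_i+t_i$. Moreover $y+t\in\Sigma$ for a set of $t$ of positive measure. By Fubini's theorem and Lemma 1, with positive probability the $\sigma_iW$ themselves have local maxima at the points of some $x\in\Sigma$.

By equivalence of laws, the same is true of $W-\beta\cdot\tilde\phi$ for every $\beta\in\mathbb R^{q-1}$. So, with positive probability, it is true for a set of $\beta$ of positive measure. Fix such a path. By countability there are small balls $U_i$, and a set $\mathcal B$ of positive measure, such that for $\beta\in\mathcal B$ the maxima

$$m_i(\beta)=\max_{U_i\cap X}\sigma_i(W-\beta\cdot\tilde\phi)$$

are attained in the interiors of the $U_i$ at the points of some $x\in\Sigma$.

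Consider the Lipschitz map $(\beta,h)\mapsto c$ given by $c_i=hg_i-\sigma_im_i(\beta)$. Almost everywhere on $\mathcal B\times(0,\infty)$ its derivative is $A(x)$, which is non-singular. By the area formula the image of this set has positive measure in $\mathbb R^q$.

For each $c$ in the image, adding $c_i$ to $W$ near $x_i^0$ produces a local reference with $q$ points. By Fubini's theorem and Lemma 1, $W$ itself has one with positive probability. Lemma 6 now applies. ∎

**Lemma 8.** *If $s>2$ and $D$ has a simple zero at distinct points of $F_1\times\dots\times F_p$, then* (B) *fails.*

*Proof.* At nearby zeros of $D$ the matrix $[\phi_j(x_i)]$ has rank $p-1$, and has a left null vector $\lambda(x)$ depending continuously on $x$. Choose a nearby simple zero $x^0$ at which $\lambda$ has as many non-zero components as possible. The signs of all the components are then constant at the zeros near $x^0$.

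Arrange that some $\lambda_i>0$. Let $\sigma_i$ be the sign of $\lambda_i$, with $\sigma_i=1$ if $\lambda_i=0$, and normalise by (4.1). Let $v_0$ span the elements of $V$ which vanish at all the $x_i^0$. The matrix of cofactors has rank one, and so

$$\nabla_{x_i}D(x^0)=\kappa\lambda_i\nabla_{F_i}v_0(x_i^0),\qquad\kappa\ne0.\tag{4.8}$$

Consider the square system in $(\alpha,h,x)$

$$r(x_i,\alpha)=hg_i,\qquad\nabla_{F_i}r(x_i,\alpha)=0\quad(i=1,\dots,p),\qquad D(x)=0.\tag{4.9}$$

For $f=f^*$ it has the solution $(0,1,x^0)$. Let $(\beta,\eta,\xi)$ lie in the kernel of its derivative there, and put $v=\beta\cdot\phi$. Then

$$v(x_i^0)+\eta g_i=0,\qquad\xi_i=-\tfrac12\sigma_i\nabla_{F_i}v(x_i^0),\qquad\sum\nabla_{x_i}D(x^0)\cdot\xi_i=0.$$

The first equations and (4.1) give $\eta=0$, so that $v=\mu v_0$ for some $\mu$. The others, with (4.8), give

$$\mu\sum|\lambda_i|\,|\nabla_{F_i}v_0(x_i^0)|^2=0.$$

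The sum is positive because the zero is simple. Hence $\mu=0$ and $\xi=0$, and the derivative is non-singular.

It follows that (4.9) has a solution near $(0,1,x^0)$ for every $f$ which is $C^2$-close to $f^*$. At that solution $\sigma_ir$ has negative definite Hessian along $F_i$, and so has a local maximum relative to $X$ at $x_i$. The points with $\lambda_i\ne0$ form a local reference. Since $s>2$ this has positive probability, and Lemma 6 applies. ∎

If $D$ vanishes on a set of positive measure of tuples of distinct points in a product of faces, then the circuits in some subproduct have positive measure. Lemmas 7 and 8 therefore show that (B) implies (C), and the proof of Theorem 2 is complete.

**Corollary.** *Let $d\ge2$ and $p\ge2$.*

(i) *If $s>2$, then* (A) *holds for no smooth system.*

(ii) *If $X$ is the torus and the $\phi_j$ are real analytic, then* (A) *holds exactly when $s\le2$.*

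(iii) *If $X$ is a polytope and $V$ consists of the polynomials of total degree at most $n$, $n\ge1$, then* (A) *holds exactly when $s\le1$.*

*Proof.* For (i) we may suppose that no non-zero element of $V$ vanishes on an open set, since otherwise (C) already fails. Choose interior points $x_2,\dots,x_{p-1}$ with independent vectors $\phi(x_i)$. Let $v_1,v_2$ span the elements of $V$ vanishing at these points.

The quotient $v_2/v_1$ has an interior non-critical point $x_1$, with value $c$ say. As $d\ge2$, its level set contains a second non-critical interior point $x_p$. The function $D(x_1,\dots,x_{p-1},\cdot)$ is a non-zero multiple of $v_2-cv_1$, and so has a simple zero at $x_p$.

A non-zero analytic function vanishes only on a null set. With (i), this proves (ii), and also (iii) for $s\le1$. Finally, the polynomials restricted to an edge span a space of dimension $n+1<p$. So $D$ vanishes identically when all its points lie on that edge, and (C) fails for $s>1$. ∎

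Both thresholds already appear on an interval. The system $\{1,x^2\}$ satisfies (A) for all $s$ on $[0,1]$, exactly for $s\le2$ on $[-1,2]$, and exactly for $s\le1$ on $[-1,1]$.

When (C) holds, the coalescence described in [1] almost surely does not occur in a feasible problem. The iterates $(\alpha^k,h^k)$ converge to the unique solution [1, 18]. The basic optimal dual variables are bounded, as is seen by using a strictly feasible pair in (4.2). Any limit of the optimal bases therefore gives a solution of (4.1) whose non-zero weights lie on extremal points. By regularity this solution uses all $p+1$ of them. Thus the basic points tend to the $p+1$ distinct extremal points, and from some step onwards no basic dual variable is zero.

We note, finally, the limits of these results. Theorem 1 gives no bound on the number of steps. Its conclusion fails on a polytope for $s>1$, where $f$ is Lipschitz and $T_L(f)=X$ for large $L$, and we have not decided it for $s=1$. The proof of Theorem 2 translates the field along faces, and does not cover regions with curved boundaries.

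## References

1. G. A. Watson, On the best linear one-sided Chebyshev approximation, *J. Approximation Theory* **7** (1973), 48–58.
2. E. W. Cheney, "Introduction to Approximation Theory," McGraw-Hill, New York, 1966.
3. J. C. Mairhuber, On Haar's theorem concerning Chebychev approximation problems having unique solutions, *Proc. Amer. Math. Soc.* **7** (1956), 609–615.
4. M. R. Osborne and G. A. Watson, A note on singular minimax approximation problems, *J. Math. Anal. Appl.* **25** (1969), 692–700.
5. A. L. Garkavi, Almost Chebyshev systems of continuous functions, *Izv. Vyssh. Uchebn. Zaved. Mat.* (1965), no. 2, 36–44.
6. G. Nürnberger and I. Singer, Uniqueness and strong uniqueness of best approximations by spline subspaces and other subspaces, *J. Math. Anal. Appl.* **90** (1982), 171–184.
7. A. Kroó and A. Pinkus, Strong uniqueness, *Surveys in Approximation Theory* **5** (2010), 1–91.
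8. V. Roshchina, N. Sukhorukova and J. Ugon, Uniqueness of solutions in multivariate Chebyshev approximation problems, arXiv:1908.11570.
9. J. Abramson and S. N. Evans, Lipschitz minorants of Brownian motion and Lévy processes, *Probab. Theory Related Fields* **158** (2014), 809–857.
10. R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* **35** (2006), 855–881.
11. Ya. G. Sinai, Statistics of shocks in solutions of inviscid Burgers equation, *Comm. Math. Phys.* **148** (1992), 601–621.
12. P. Valageas and F. Bernardeau, Density fields and halo mass functions in the Geometrical Adhesion toy Model, arXiv:1009.1974.
13. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
14. L. C. Evans and R. F. Gariepy, "Measure Theory and Fine Properties of Functions," CRC Press, Boca Raton, 1992.
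15. V. I. Bogachev, "Gaussian Measures," American Mathematical Society, Providence, 1998.
16. S. Saks, "Theory of the Integral," 2nd ed., Warsaw, 1937.
17. C. Villani, "Optimal Transport: Old and New," Springer, Berlin, 2009.
18. R. Hettich and K. O. Kortanek, Semi-infinite programming: theory, methods, and applications, *SIAM Rev.* **35** (1993), 380–429.
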